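\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\qed}{\hfill $\square$\par\medskip}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ProofOf}[1]{\noindent{\bf Proof of #1.}\quad}
\def\Proof{\noindent{\bf Proof.}\quad}

\begin{document}
\title{Bayesian shrinkage prediction for every future design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction in the Normal linear regression model with known variance,
under the Kullback-Leibler risk averaged over the training design.
Shrinkage priors are known to improve on the uniform prior when they are matched to
a future design of rank at least three, or on average over rotation invariant designs.

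First, we prove that if there are at least three coefficients and one explanatory
variable is continuously distributed given the others, then a single prior improves
on the uniform prior at every parameter value and every future design, including
every single future sample. Neither number can be lowered.

Next, we take Normal explanatory variables with a completely unknown covariance.
With $d$ coefficients and $n$ samples, an explicit family of rescaled shrinkage priors
contains such a prior if and only if $n\le 2d-3$.

Finally, for every $n$ and still with unknown covariance, we improve the prediction of
a single future sample by a prior that depends on its direction. In particular, each
least squares coefficient is inadmissible by itself when $d\ge3$ and $n\ge d+2$.
\end{abstract}

\section{Introduction}
Let $y\sim N_n(X^\top\beta,I_n)$ be observed, and let
$\tilde y\sim N_{\tilde n}(\tilde X^\top\beta,I_{\tilde n})$ be an independent vector to
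be predicted. Here $\beta\in\mathbb R^d$ is unknown, and the known error variances have
been scaled to one. The training design $X$ is a $d\times n$ matrix of rank $d$. It may
be random, with a distribution that does not involve $\beta$. The future design
$\tilde X$ is an arbitrary nonzero $d\times\tilde n$ matrix.

A predictive density $\hat p(\tilde y|y,X)$ has conditional risk
$$
R_{\rm KL}(\hat p,\beta|X)=\int p(y|X,\beta)\,p(\tilde y|\tilde X,\beta)
\log\frac{p(\tilde y|\tilde X,\beta)}{\hat p(\tilde y|y,X)}\,\diff\tilde y\,\diff y
$$
and risk $\mathcal R_{\rm KL}(\hat p,\beta)=E[R_{\rm KL}(\hat p,\beta|X)]$.
No average is taken over $\tilde X$. A prior $\pi(\beta)$ gives the Bayesian predictive density
$$
p_\pi(\tilde y|y,X)=\frac{\int p(\tilde y|\tilde X,\beta)p(y|X,\beta)\pi(\beta)\,\diff\beta}
{\int p(y|X,\beta)\pi(\beta)\,\diff\beta}.
$$
Priors may be improper, and they may depend on $X$, as the $g$-prior of
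\cite{zellner1986} does. We write $p_{\rm I}$ for the density given by the uniform prior.

The density $p_{\rm I}$ is minimax \citep{liang2004}. When $d\ge3$ and
$\tilde X\tilde X^\top$ is proportional to $XX^\top$, it is dominated by the density
based on the Stein prior \citep{komaki2001}, and more generally on a nonconstant
superharmonic prior \citep{george2006}. General designs were treated by
\cite{kobayashi2007} and \cite{georgexu2008}. Their priors are rescaled by a matrix
that involves $\tilde X$, and the future design must have rank at least three.
Thus the posterior distribution changes with the question that is put to it.
To avoid this, \cite{kobayashi2007} also studied priors of the form
$\pi((XX^\top)^{1/2}\beta)$. Their domination theorem for these priors concerns the risk
averaged over rotation invariant distributions of both $X$ and $\tilde X$.

This leaves the question whether one prior can improve on the uniform prior
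{\it whatever the future design turns out to be}. For a nonrandom $X$ it cannot,
because $p_{\rm I}$ is then admissible for a single future sample.
\cite{brown1990} discovered that admissibility can be lost by averaging over the design.
He proved that the least squares intercept is inadmissible in the presence of two or more
centered Normal covariates; see also \cite{baranchik1973}. \cite{spiess2017} obtained a
result of this kind for the coefficient of an exogenous treatment. These estimators are
built for a target that is fixed in advance, under quadratic loss. Improvement for all
targets at once was obtained by \cite{matsuda2022} for a mean matrix, where each target is
itself a vector of dimension at least three.

In Section \ref{sec:main} we answer the question affirmatively for all $n\ge d\ge3$.
Only one explanatory variable has to be random, and no symmetry is assumed.
In Section \ref{sec:rescaled} we find exactly when rescaled power priors have this property
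for Normal designs with an unknown covariance. In Section \ref{sec:single} we remove, for
these designs, the need for three future samples. Section \ref{sec:ls} gives the
consequences for least squares. Apart from the risk identity in Lemma \ref{lem:identity},
no result of \cite{kobayashi2007} is used.

\section{Prior distributions independent of the future design}
\label{sec:main}
Norms of vectors are Euclidean, and norms of matrices and derivatives are operator norms. Put
$$
S=XX^\top,\qquad T=\tilde X\tilde X^\top,\qquad \tau=\tau(T)=\min(1,\|T\|),
$$
$$
\Sigma=S^{-1},\qquad W=(S+T)^{-1},\qquad D=D(S,T)=\Sigma-W .
$$
Since $0\preceq D\preceq\Sigma$ and $D\preceq\Sigma T\Sigma$, we have
\begin{equation}
\|D\|\le\max(\|\Sigma\|,\|\Sigma\|^2)\,\tau,\qquad \tr(SD)\le\min\{d,\tr(\Sigma T)\}.
\label{eq:Dbound}
\end{equation}
The conditional risk of $p_{\rm I}$ is $\frac12\log\det(I_d+\Sigma T)$. We study the difference
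$$
\Delta_\pi=\Delta_\pi(\beta,T)=R_{\rm KL}(p_\pi,\beta|X)-R_{\rm KL}(p_{\rm I},\beta|X).
$$
Both $\Delta_\pi$ and $\tr(SD)$ are unchanged by a change of coordinates
\begin{equation}
(X,\tilde X,\beta)\mapsto(JX,J\tilde X,J^{-\top}\beta),
\label{eq:coord}
\end{equation}
where $J$ is invertible and the prior is transported with $\beta$.

For $V\succ0$, let $m_\pi(x;V)=\int N_d(x;\beta,V)\pi(\beta)\,\diff\beta$ and
$$
Q_\pi(\beta,V)=\int N_d(x;\beta,V)
\Big\{\frac{2\nabla^2m_\pi}{m_\pi}-\frac{\nabla m_\pi\nabla m_\pi^\top}{m_\pi^2}\Big\}(x;V)\,\diff x,
$$
where $\nabla^2$ denotes the Hessian matrix.
The first lemma restates identities of \cite{george2006}, \cite{kobayashi2007} and
\cite{stein1981}.

\begin{lemma}
\label{lem:identity}
Suppose that $\log\pi$ is Lipschitz, or that $\pi$ is integrable with compact support. Then
\begin{equation}
\Delta_\pi=\frac12\int_0^1\tr\{DQ_\pi(\beta,W+tD)\}\,\diff t,
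\label{eq:identity}
\end{equation}
and the posterior mean $\hat\beta_\pi$ satisfies
\begin{equation}
E[(\hat\beta_\pi-\beta)(\hat\beta_\pi-\beta)^\top|X]=\Sigma+\Sigma Q_\pi(\beta,\Sigma)\Sigma .
\label{eq:mse}
\end{equation}
\end{lemma}

\Proof
Let $\hat\beta=\Sigma Xy$ and $w=W(Xy+\tilde X\tilde y)$. As functions of $\beta$, the
likelihoods of $y$ and of $(y,\tilde y)$ are proportional to $N_d(\hat\beta;\beta,\Sigma)$
and $N_d(w;\beta,W)$, whatever the rank of $T$. Hence
$p_\pi/p_{\rm I}=m_\pi(w;W)/m_\pi(\hat\beta;\Sigma)$, and
$\Delta_\pi=\phi(\Sigma)-\phi(W)$ with
$\phi(V)=\int N_d(x;\beta,V)\log m_\pi(x;V)\,\diff x$.
Along $V=W+tD$, both $N_d$ and $m_\pi$ solve $\partial_tu=\frac12\tr(D\nabla^2u)$.
Differentiating $\phi$ and integrating by parts gives (\ref{eq:identity}). These steps are
valid because $\log m_\pi$ and its derivatives grow at most polynomially in $x$,
locally uniformly in $V$. Formula (\ref{eq:mse}) is Stein's identity applied to
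$\hat\beta_\pi=\hat\beta+\Sigma\nabla\log m_\pi(\hat\beta;\Sigma)$.
\qed

We use small perturbations of the uniform prior that are spread over a large scale,
a device that goes back to \cite{stein1956}. For $r\ge1$, put
$\rho=\rho(\beta)=(r^2+\|\beta\|^2)^{1/2}$. The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:expansion}
Let $\pi=e^f$, where $f$ is smooth and
\begin{equation}
\|\nabla^if\|\le A\rho^{-i}\qquad(i=1,2,3).
\label{eq:symbol}
\end{equation}
If $\|\Sigma\|\le M$, then for all $\beta$ and $T$,
$$
\Big|\Delta_\pi-\tr(D\nabla^2f)-\frac12\nabla f^\top D\nabla f\Big|\le C\rho^{-3}\tr D,
$$
where $C$ depends only on $d$, $A$ and $M$.
\end{lemma}

We now state the main result. Let $X_0$ consist of the first $d-1$ rows of $X$, and let
$z^\top$ be the last row. The matrix $X_0$ may be fixed or random, and may contain an intercept.
For $L>0$, let $\mathcal P_L$ be the class of distributions on $\mathbb R^n$ that have, on
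the ball $\|z\|\le1/L$, a density $p$ with $p(0)>0$ and $|p(z)-p(0)|\le Lp(0)\|z\|$.

\begin{theorem}
\label{thm:main}
Let $n\ge d\ge3$.

(i) Suppose that, with positive probability, the conditional distribution of $z$ given $X_0$
is not singular with respect to Lebesgue measure on $\mathbb R^n$. Then there are a smooth
positive prior $\pi$, depending on $X$ but not on $\tilde X$, and a constant $c>0$ such that
\begin{equation}
E[\Delta_\pi(\beta,T)]\le-c\,\frac{\min(1,\|T\|)}{1+\|\beta\|^2}
\qquad\mbox{for all $\beta$ and all $T\succeq0$.}
\label{eq:main}
\end{equation}

(ii) For each $L>0$ there is one such prior that satisfies (\ref{eq:main}) for every
distribution of $X$ under which the conditional distribution of $z$ given $X_0$ belongs to
$\mathcal P_L$ almost surely. Only $c$ depends on the distribution.
\end{theorem}

The idea of the proof is as follows. For a single future sample, $D$ has rank one, and
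$\tr(D\nabla^2f)$ is a second derivative along a line. Under (\ref{eq:symbol}) its
integral along that line is zero, so it cannot be negative everywhere.
Lemma \ref{lem:fv} constructs, for each direction $v$, a function $f_v$ whose second
derivative along $v$ is negative except when $\beta$ is nearly parallel to $v$.
For $d\ge3$, this exception is negligible after averaging over $v$.
Lemma \ref{lem:weights} shows that a signed weight $a_v(S)$ can turn the average of $D$
into approximately a multiple of $vv^\top$, {\it for all $T$ at once}.
The logarithm of the prior is a small multiple of $\sum_va_v(S)f_v(\beta)$.

\begin{lemma}
\label{lem:fv}
Let $\ell\ge1$ be an integer and $b_\ell=\prod_{j=1}^\ell2j/(2j-1)$. Then $b_\ell\le2\sqrt\ell$.
For each unit vector $v$ and each $r\ge1$, there is a smooth function $f_v$ with
$$
v^\top\nabla^2f_v(\beta)\,v=-\rho^{-2}\{1-b_\ell(v^\top\beta/\rho)^{2\ell}\},
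$$
which satisfies (\ref{eq:symbol}) with a constant $A$ depending only on $\ell$ and $d$.
\end{lemma}

\Proof
The bound follows from $b_1=2$ and $\{2j/(2j-1)\}^2\le j/(j-1)$ for $j\ge2$.
Put $b_0=1$ and $g(s)=-\sum_{j=0}^{\ell-1}b_js^{2j+1}/(2j+1)$. Then
$$
(1-s^2)g'(s)-sg(s)=-\sum_{j=0}^{\ell-1}(b_js^{2j}-b_{j+1}s^{2j+2})=-(1-b_\ell s^{2\ell}).
$$
The odd polynomial $g(s)-g(1)s$ vanishes at $\pm1$, so it equals $(1-s^2)\Psi'(s)$ for a
polynomial $\Psi$. With $s=v^\top\beta/\rho$, define
$$
f_v(\beta)=\Psi(s)+g(1)\log\rho .
$$
In the direction $v$ we have $\partial_vs=(1-s^2)/\rho$ and $\partial_v\rho=s$. Thus
$\partial_vf_v=g(s)/\rho$, and a second differentiation gives the stated formula.
As a function of $(r,\beta)\in\mathbb R^{d+1}\setminus\{0\}$, the derivative
$\nabla^if_v$ is continuous and homogeneous of degree $-i$. This gives (\ref{eq:symbol}),
and $A$ does not depend on $v$ by rotation.
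\qed

Let $\mathcal A$ be the set of positive definite $d\times d$ matrices whose leading
$(d-1)\times(d-1)$ block is $I_{d-1}$. Parametrized by the last column, it is a convex open
subset of $\mathbb R^d$.

\begin{lemma}
\label{lem:weights}
Let $\nu$ be a finite measure on a compact set $K\subset\mathcal A$, not singular with
respect to Lebesgue measure on $\mathcal A$. Let $v$ be a unit vector whose last coordinate
$v_d$ is nonzero, and let $k\ge1$ be an integer. Then there are a polynomial $a(S)$ with
rational coefficients and a function $h(T)$ such that, for every nonzero $T\succeq0$,
$$
\Big\|\int a(S)D(S,T)\,\nu(\diff S)-h(T)vv^\top\Big\|\le\frac{9\omega}{\sqrt k},
\qquad \frac{(u^\top v)^2}{6}\,\omega\le h(T)\le\omega .
$$
Here $\omega=\min(1,k\tau)$, and $u$ is a unit eigenvector for the largest eigenvalue of $T$.
\end{lemma}

\Proof
Let $\mathbb B$ be the Banach space of symmetric matrix valued functions $F$ of nonzero
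$T\succeq0$, with norm $\sup_T\|F(T)\|/\tau(T)$. By (\ref{eq:Dbound}),
$D(S,\cdot)\in\mathbb B$. For small $H$,
\begin{equation}
D(S+H,T)=\sum_{j\ge0}(-1)^j\{\Sigma(H\Sigma)^j-W(HW)^j\}.
\label{eq:series}
\end{equation}
Replacing the factors $\Sigma$ by $W$ one at a time shows that the $j$th term has norm at most
$(j+1)\|\Sigma\|^j\|H\|^j\|D(S,T)\|$, also for complex $H$. Hence $S\mapsto D(S,\cdot)$ is a
real analytic map from $\mathcal A$ to $\mathbb B$.

Let $\mathcal V$ be the closure in $\mathbb B$ of the functions
$\int a(S)D(S,\cdot)\,\nu(\diff S)$, where $a$ runs over rational polynomials. It is a
linear subspace. Let $\Lambda$ be a continuous linear functional that vanishes on $\mathcal V$.
By the Weierstrass theorem, $\Lambda D(S,\cdot)=0$ for $\nu$-almost all $S$, and so on a set
of positive Lebesgue measure. By analyticity, it vanishes on all of $\mathcal A$.
The Hahn-Banach theorem now shows that every Taylor coefficient of $S\mapsto D(S,\cdot)$,
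at every point of $\mathcal A$, belongs to $\mathcal V$.

We use the point $S=\Sigma^{-1}$ given by
$$
\Sigma={\rm diag}(1,\dots,1,0)+vv^\top .
$$
The Schur complement of $\Sigma_{dd}$ is $I_{d-1}$, so $S\in\mathcal A$. Also
$\|\Sigma\|\le2$ and $\Sigma e_d=v_dv$. Put
$$
B=SDS=S-SWS=T-TWT,\qquad \kappa=v^\top Bv,\qquad w=\Sigma Bv .
$$
Then $We_d=v_d(v-w)$ and $W_{dd}=v_d^2(1-\kappa)$. For $H=e_de_d^\top$, the term $j=k+1$ of
(\ref{eq:series}) is therefore $(-1)^{k+1}v_d^{2k+2}F(T)$, where
$$
F(T)=vv^\top-(1-\kappa)^k(v-w)(v-w)^\top .
$$
Thus $F\in\mathcal V$, and we can choose $a$ so that
$\|\int aD\,\diff\nu-F(T)\|\le\tau/\sqrt k\le\omega/\sqrt k$ for all $T$.

Put $h(T)=1-(1-\kappa)^k$. From $0\preceq B\preceq T$ and $W_{dd}>0$ we get
$0\le\kappa\le\tau$, and so $h\le\omega$. The matrix $B$ increases with $T$, and
$T\succeq\tau uu^\top$. Hence
$B\succeq\tau uu^\top/(1+\tau u^\top\Sigma u)\succeq\tau uu^\top/3$, and
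$$
h\ge1-e^{-k\kappa}\ge\tfrac12\min(1,k\kappa)\ge\omega(u^\top v)^2/6 .
$$
Since $B\preceq S$, we have $B\Sigma B\preceq B$, and so $\|w\|^2\le2\kappa\le2$. Also
$\|w\|\le2\|T\|$. Therefore $\|w\|\le2\min(\tau,\sqrt\kappa)$, and
$$
\|F(T)-h(T)vv^\top\|\le4(1-\kappa)^k\|w\|\le8\min(\tau,\sqrt\kappa\,e^{-k\kappa})
\le8\min(\tau,k^{-1/2})\le\frac{8\omega}{\sqrt k}.
$$
The triangle inequality completes the proof.
\qed

\begin{proposition}
\label{prop:reference}
Let $d\ge3$, and let $K$ and $\nu$ be as in Lemma \ref{lem:weights}. There are priors $\pi_S$
$(S\in K)$ and constants $c,C>0$ such that, for all $\beta$ and $T$,
\begin{equation}
\int\Delta_{\pi_S}\,\nu(\diff S)\le-\frac{c\,\tau}{1+\|\beta\|^2},\qquad
|\Delta_{\pi_S}|\le\frac{C\min\{\tau,\tr(SD)\}}{1+\|\beta\|^2}\quad(S\in K).
\label{eq:reference}
\end{equation}
The map $S\mapsto\pi_S$ can be taken from a countable list that depends only on $d$.
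\end{proposition}

\Proof
Take $\ell=(36d)^2$. If $v$ is uniform on the unit sphere and $\|u\|=1$, then
$E(u^\top v)^2=1/d$ and
$$
E(u^\top v)^{2\ell}=\prod_{j=0}^{\ell-1}\frac{2j+1}{2j+d}\le\frac1{2\ell+1}.
$$
This is the only use of $d\ge3$. Applying the law of large numbers to the finitely many
moments involved, we find unit vectors $v^1,\dots,v^N$ with nonzero last coordinates such that
$$
\frac1N\sum_j(u^\top v^j)^2\ge\frac1{2d},\qquad
\frac1N\sum_j(u^\top v^j)^{2\ell}\le\frac1{2\ell}\qquad\mbox{whenever }\|u\|=1.
$$
Let $A$ be the constant of Lemma \ref{lem:fv}, and choose $k$ with $9dA/\sqrt k\le1/(36d)$.
Let $a_j$ be the polynomial given by Lemma \ref{lem:weights} for $v^j$ and $k$. None of these
choices involves $r$. Define
$$
\bar f_S=\frac1N\sum_ja_j(S)f_{v^j},\qquad \pi_S=\exp(\epsilon\bar f_S),\qquad 0<\epsilon\le1 .
$$
By Lemmas \ref{lem:fv} and \ref{lem:weights}, and since $\|\beta/\rho\|\le1$,
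$$
\int\tr(D\nabla^2\bar f_S)\,\nu(\diff S)
\le-\frac{\omega}{\rho^2}\Big(\frac1{12d}-\frac{b_\ell}{2\ell}-\frac{9dA}{\sqrt k}\Big)
\le-\frac{\tau}{36d\rho^2}.
$$
The functions $\bar f_S$, $S\in K$, satisfy (\ref{eq:symbol}) with a common constant that is
independent of $r$. Lemma \ref{lem:expansion} and (\ref{eq:Dbound}) therefore give
$$
\int\Delta_{\pi_S}\,\nu(\diff S)\le-\frac{\tau}{\rho^2}
\Big(\frac{\epsilon}{36d}-C_1\epsilon^2-\frac{C_1}r\Big),\qquad
|\Delta_{\pi_S}|\le C_1\rho^{-2}\tr D,
$$
with $C_1$ independent of $\epsilon$ and $r$. Choose a small rational $\epsilon$ and then a
large integer $r$. On $K$, $\tr D$ is bounded by constant multiples of both $\tau$ and
$\tr(SD)$, so (\ref{eq:reference}) follows. There are countably many possible choices of
$(a_1,\dots,a_N,\epsilon,r)$.
\qed

\ProofOf{Theorem \ref{thm:main}}
Given $X_0$, apply (\ref{eq:coord}) with $J={\rm diag}((X_0X_0^\top)^{-1/2},1)$, so that
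$S\in\mathcal A$. The last column of $S$ is $(X_0z,\|z\|^2)$. As a function of $z$, this is a
submersion wherever $X$ has rank $d$. Hence it maps absolutely continuous measures to
absolutely continuous measures.

(i) Let $K_j=\{S\in\mathcal A:j^{-1}I_d\preceq S\preceq jI_d\}$. If the conditional
distribution of $z$ is not singular, then for some $j$ the restriction $\nu$ to $K_j$ of the
conditional distribution of $S$ is not singular. Then (\ref{eq:reference}) holds for some member of the
countable list and some rational $c$ and $C$. For a fixed choice of these objects and of $j$, the set
of $X_0$ for which (\ref{eq:reference}) holds is measurable, by continuity in $(\beta,T)$.
So one choice works on a set of $X_0$ of positive probability. Use $\pi_S$ when $X_0$ is in this
set and $S\in K_j$, and use the uniform prior otherwise.

(ii) Let $K=\{S\in\mathcal A:S_{dd}\le1,\ \det S\ge1/4\}$, and let $\nu$ be the restriction to
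$K$ of the image of Lebesgue measure under $z\mapsto S$. The rows of $X_0$ are now
orthonormal, so $\nu$ depends only on $n$ and $d$. Take $\pi_S$, $c$ and $C$ from
Proposition \ref{prop:reference}, and put $\delta=\min\{1,c/(2C\nu(K))\}$. Change the last diagonal
entry of $J$ to $L/\delta$. The conditional density $p$ of the rescaled $z$ then satisfies
$|p(z)-p(0)|\le\delta p(0)$ for $\|z\|\le1$. Use $\pi_S$ when $S\in K$, and the uniform prior
otherwise. By (\ref{eq:reference}),
$$
E[\Delta_\pi|X_0]\le-p(0)\{c-\delta C\nu(K)\}\frac{\tau}{1+\|\beta\|^2}
\le-\frac{c\,p(0)}2\,\frac{\tau}{1+\|\beta\|^2}.
$$

In both cases
\begin{equation}
|\Delta_\pi|\le C\tr(SD)\le Cd,
\label{eq:dominated}
\end{equation}
so $E[\Delta_\pi]$ exists. The value of $\tau/(1+\|\beta\|^2)$ in the new coordinates is at least
$\max(1,\|J^{-1}\|)^{-4}$ times its value in the original ones. Taking the expectation over
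$X_0$ gives (\ref{eq:main}).
\qed

\begin{corollary}
\label{cor:minimax}
Let $\pi$ be as in Theorem \ref{thm:main}. For every nonzero $\tilde X$ at which $p_{\rm I}$ has
finite risk, $p_\pi$ is minimax and
$\mathcal R_{\rm KL}(p_\pi,\beta)<\mathcal R_{\rm KL}(p_{\rm I},\beta)$ for all $\beta$.
The same holds when $\tilde X$ has any distribution independent of $(X,y)$.
\end{corollary}

\Proof
The inequality follows from (\ref{eq:main}). Under the prior $N_d(0,\lambda^{-1}I_d)$, the Bayes
risk is $\frac12E\log\det\{I_d+(S+\lambda I_d)^{-1}T\}$. As $\lambda\downarrow0$, it increases to
the constant risk of $p_{\rm I}$, which is therefore the minimax value.
\qed

Both the three coefficients and the one random variable are needed. The following converse uses
the method of \cite{blyth1951} in the form given by \cite{brown2008}.

\begin{proposition}
\label{prop:converse}
Suppose that $E[\tr\Sigma]<\infty$ and that $E[D]$ has rank at most two. Then $p_{\rm I}$ is
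admissible among all predictive densities. The rank condition holds for every $\tilde X$ if
$d\le2$, and for $\tilde n\le2$ if $X$ is not random.
\end{proposition}

\Proof
There are smooth compactly supported functions $h_k$, equal to one on the unit ball, with
$\int\nabla h_k^\top E[D]\nabla h_k\,\diff\beta\to0$. Indeed, take the usual logarithmic cutoffs
on the range of $E[D]$, and multiply them by a fixed cutoff on its orthogonal complement.
Put $\pi_k=h_k^2$ and $m_t=m_{\pi_k}(\cdot\,;W+tD)$. By (\ref{eq:identity}) and the
Cauchy-Schwarz inequality,
$$
-\int\pi_k\Delta_{\pi_k}\,\diff\beta
=\frac12\int_0^1\!\!\int\frac{\nabla m_t^\top D\nabla m_t}{m_t}\,\diff x\,\diff t
\le2\int\nabla h_k^\top D\nabla h_k\,\diff\beta .
$$
If $\hat p$ dominates $p_{\rm I}$, then by strict convexity $\bar p=(\hat p+p_{\rm I})/2$ has smaller
risk than $p_{\rm I}$ at every $\beta$. Since $p_{\pi_k}$ minimizes the risk integrated against $\pi_k$,
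$$
0<\int_{\|\beta\|\le1}\{\mathcal R_{\rm KL}(p_{\rm I},\beta)-\mathcal R_{\rm KL}(\bar p,\beta)\}\,\diff\beta
\le-E\int\pi_k\Delta_{\pi_k}\,\diff\beta\to0,
$$
a contradiction.
\qed

\section{Rescaled priors for Normal designs with an unknown covariance}
\label{sec:rescaled}
In this section and the next, $n\ge d\ge3$, and the columns of $X$ are independent
$N_d(0,\Gamma)$ vectors. Nothing is known about $\Gamma\succ0$. We first consider the priors
\begin{equation}
\pi_{\alpha,r}(\beta)=(r^2+q)^{-\alpha/2},\qquad q=\beta^\top S\beta,\qquad \alpha>0,\ r>0.
\label{eq:power}
\end{equation}
For $\alpha\le d-2$ they are rescaled superharmonic priors in the sense of \cite{kobayashi2007}.
The role usually played by the dimension is played here by
$$
d_*=\frac n{n-d+1}\le d .
$$

\begin{theorem}
\label{thm:threshold}
Let $\pi=\pi_{\alpha,r}$ and $\eta=1-(2+\alpha/2)/d_*$.

(i) If $\eta>0$ and $r^2\ge84d/\eta$, then for all $\Gamma$, $\beta$ and $T$,
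$$
E[\Delta_\pi]\le-\frac{\alpha\eta}2\,E\Big[\frac{\tr(SD)}{r^2+q}\Big].
$$

(ii) If $\eta<0$, then for all $r$ and $\Gamma$ there are a $\beta$ and a single future sample
for which $E[\Delta_\pi]>0$.

Consequently, the family (\ref{eq:power}) contains a prior that improves on the uniform prior for
every future design if and only if $n\le2d-3$.
\end{theorem}

The theorem rests on a sharp inequality for Wishart matrices. Put
$$
G=\tr(SD),\qquad G_\beta=\beta^\top SDS\beta/q,
$$
with $G_\beta=0$ if $\beta=0$. Both are bounded by $d$ and invariant under (\ref{eq:coord}).

\begin{lemma}
\label{lem:wishart}
For all $\Gamma$, $\beta$ and $T$, we have $E[G|q]\ge d_*E[G_\beta|q]$.
If $\Gamma=I_d$, $\beta=be_1\ne0$ and $T=te_1e_1^\top$, then $E[G|q]\to1$ and
$E[G_\beta|q]\to1/d_*$ as $t\to\infty$.
\end{lemma}

\Proof
By (\ref{eq:coord}), we may assume $\Gamma=I_d$ and $\beta=be_1\ne0$. If $T_{11}=0$, then
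$T\beta=0$ and $G_\beta=0$. Otherwise write
$$
T=t\binom1w\binom1w^{\!\top}+{\rm diag}(0,T_0),\qquad t>0,\quad T_0\succeq0 .
$$
Condition on the first row of $X$, and rotate $\mathbb R^n$ so that this row becomes
$(a,0,\dots,0)$. Then $q=a^2b^2$, and the remaining rows have independent $N_{d-1}(0,I)$ columns
$z_1,\dots,z_n$. Put
$$
V=\sum_{i\ge2}z_iz_i^\top,\qquad \zeta=aw-z_1\sim N_{d-1}(aw,I),\qquad s=\frac t{a^2+t}.
$$
The change of coordinates $J(x_1,x')=(x_1/a,\ x'-x_1z_1/a)$ keeps $\beta$ parallel to $e_1$.
It turns $S$ into ${\rm diag}(1,V)$, and it replaces $(t,w)$ by $(t/a^2,\zeta)$. Let
$$
M=(V+T_0)^{-1},\qquad N_s=(V+T_0+s\zeta\zeta^\top)^{-1},\qquad h=\zeta^\top M\zeta .
$$
Block inversion shows that the diagonal blocks of $W$ are $1-s/(1+sh)$ and $N_s$. Hence
\begin{equation}
G_\beta=\frac s{1+sh},\qquad
G-G_\beta=d-1-\tr(VN_s)=\kappa-\kappa'+\frac{\kappa'+sh}{1+sh},
\label{eq:G}
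\end{equation}
where $\kappa=\tr(T_0M)$ and $\kappa'=\zeta^\top MT_0M\zeta/h\in[0,\kappa]$.

Put $\gamma=d_*-1=(d-1)/(n-d+1)$. Then $G-d_*G_\beta=\Phi(s)$, where
$$
\Phi(s)=\kappa-\kappa'+\frac{\kappa'}{1+sh}+\frac{s(h-\gamma)}{1+sh}.
$$
With $c_s=s(1+\gamma)/(1+s\gamma)\in(0,1]$, we have
$$
\frac{s(h-\gamma)}{1+sh}-c_s\frac{h-\gamma}{1+h}
=\frac{s(1-s)(h-\gamma)^2}{(1+sh)(1+s\gamma)(1+h)}\ge0 .
$$
The rest of $\Phi$ is nonnegative and nonincreasing in $s$. So $\Phi(s)\ge c_s\Phi(1)$, and it is
enough to prove $E\Phi(1)\ge0$. By bounded convergence we may assume $T_0\succ0$.

Let $l_1=E[\zeta^\top N_1\zeta]$ and $l_2=E[z_2^\top N_1z_2]$. We show that $l_1\ge l_2$ by an
argument of reflection positivity type. The vectors $\xi_\pm=(\zeta\pm z_2)/\sqrt2$ are independent
and identically distributed, and
$\xi_+\xi_+^\top+\xi_-\xi_-^\top=\zeta\zeta^\top+z_2z_2^\top$.
Let $H=(T_0+\sum_{i\ge3}z_iz_i^\top)^{-1}$. The Woodbury formula gives
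\begin{align*}
\frac{\zeta^\top N_1\zeta-z_2^\top N_1z_2}2=\xi_+^\top N_1\xi_-
&=\frac{\xi_+^\top H\xi_-}{(1+\xi_+^\top H\xi_+)(1+\xi_-^\top H\xi_-)-(\xi_+^\top H\xi_-)^2}\\
&=\sum_{j\ge0}\varphi_j(\xi_+)^\top\varphi_j(\xi_-),
\end{align*}
where $\varphi_j(\xi)=(H^{1/2}\xi)^{\otimes(2j+1)}/(1+\xi^\top H\xi)^{j+1}$. The terms have a common
sign and a bounded sum, so they can be integrated one by one. Given $H$, the expectation is
$\sum_j\|E[\varphi_j(\xi_+)|H]\|^2\ge0$. Thus $l_1\ge l_2$.

Also $l_1+(n-1)l_2=E\tr\{(V+\zeta\zeta^\top)N_1\}\le d-1$, and so $l_2\le(d-1)/n$.
Since $1/(1+h)=1-\zeta^\top N_1\zeta$ and $\gamma\le n-1$, we get from (\ref{eq:G})
$$
E\Phi(1)=d-1-(n-1)l_2-\gamma(1-l_1)\ge d-1-\gamma-(n-1-\gamma)\frac{d-1}n=0 .
$$

In the special case of the statement, $w=0$, $T_0=0$ and $s\to1$. Then $G\to1$ and
$E[G_\beta|q]\to1-l_1$, and $l_1=l_2=(d-1)/n$ by exchangeability.
\qed

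\ProofOf{Theorem \ref{thm:threshold}}
(i) Put $\delta=d/r^2\le\eta/84$, and note that $\alpha+4\le2d$. Given $X$, choose coordinates in
which $S=I_d$ and $D$ is diagonal. Call the parameter $\theta$, so that $\|\theta\|^2=q$, and put
$\rho^2=r^2+q$. In (\ref{eq:identity}), the matrix $V=W+tD$ is diagonal with entries $v_i\in(0,1]$.

Writing the prior as a mixture of the functions $e^{-\lambda\|\theta\|^2/2}$ gives
$$
m_\pi(x;V)\propto\int_0^\infty\lambda^{\alpha/2-1}e^{-U(\lambda)/2}\,\diff\lambda,\qquad
U=\lambda r^2+\sum_i\{\log(1+\lambda v_i)+\lambda_ix_i^2\},
$$
where $\lambda_i=\lambda/(1+\lambda v_i)\in[\lambda-\lambda^2,\lambda]$. Let $\langle\cdot\rangle$
be the average with respect to the normalized integrand. Then
\begin{equation}
Q_\pi(\theta,V)_{ii}=E\big[-2\langle\lambda_i\rangle
+x_i^2(2\langle\lambda_i^2\rangle-\langle\lambda_i\rangle^2)\big],\qquad x\sim N_d(\theta,V).
\label{eq:Qii}
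\end{equation}
Put $P=r^2+\|x\|^2$ and $\mu_j=\langle\lambda^j\rangle$. Differentiation of $U$ and integration by
parts give
$$
r^2\le U'\le P+d,\qquad (1+\lambda)^2U'\ge P,\qquad
\langle\lambda^jU'\rangle=(\alpha+2j-2)\mu_{j-1}\quad(j\ge1).
$$
The first pair of inequalities yields $\mu_1\ge(1-\delta)\alpha/P$, and
$\mu_{j+1}\le2\delta\mu_j$ for $j=1,2$. The next inequality yields, for $j=1,2$,
\begin{align*}
P\mu_j&\le(\alpha+2j-2)\mu_{j-1}+2(\alpha+2j)\mu_j+(\alpha+2j+2)\mu_{j+1}\\
&\le(\alpha+2j-2)\mu_{j-1}+5d\mu_j .
\end{align*}
Hence $\mu_2\le(1-5\delta)^{-2}\alpha(\alpha+2)/P^2\le(1+12\delta)\alpha(\alpha+2)/P^2$. It follows that
\begin{equation}
\langle\lambda_i\rangle\ge(1-3\delta)\frac\alpha P,\qquad
2\langle\lambda_i^2\rangle-\langle\lambda_i\rangle^2\le(1+30\delta)\frac{\alpha(\alpha+4)}{P^2}.
\label{eq:moments}
\end{equation}

We next average over $x$. Jensen's inequality gives $E[P^{-1}]\ge(1-\delta)\rho^{-2}$. The
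coordinates of $x$ are independent and $P^{-2}$ decreases in $x_i^2$, so
$E[x_i^2P^{-2}]\le(\theta_i^2+1)E[P^{-2}]$. For $u>0$ we have $E[e^{-uP}]\le e^{-\psi(u)}$, where
$\psi(u)=ur^2+uq/(1+2u)$. This function satisfies $\psi\ge ur^2$ and
$\psi\psi'\ge u\rho^4(1+2u)^{-3}\ge u\rho^4e^{-6\psi/r^2}$. Since $6/r^2\le2\delta$,
$$
E[P^{-2}]\le\int_0^\infty ue^{-\psi(u)}\,\diff u
\le\rho^{-4}\int_0^\infty\psi e^{-(1-2\delta)\psi}\,\diff\psi=(1-2\delta)^{-2}\rho^{-4}.
$$
Insert these bounds and (\ref{eq:moments}) into (\ref{eq:Qii}) and (\ref{eq:identity}).
As $(1+30\delta)(1-2\delta)^{-2}\le1+37\delta$, we obtain
$$
\Delta_\pi\le-\frac\alpha{\rho^2}\Big\{(1-4\delta)G
-(1+37\delta)\Big(2+\frac\alpha2\Big)\Big(G_\beta+\frac G{r^2}\Big)\Big\}.
$$
By Lemma \ref{lem:wishart}, the conditional expectation of the braces given $q$ is at least
$$
\{1-4\delta-(1+37\delta)(1-\eta+\delta)\}E[G|q]\ge(\eta-42\delta)E[G|q]\ge\frac\eta2E[G|q].
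$$
This proves (i).

(ii) In coordinates where $S=I_d$, the function $\log\pi$ satisfies (\ref{eq:symbol}) with the
scale $r$ there equal to one, and some $A$. Lemma \ref{lem:expansion} gives
$$
\Delta_\pi\ge\frac\alpha{r^2+q}\Big\{\Big(2+\frac\alpha2\Big)\frac q{r^2+q}G_\beta-G\Big\}
-\frac C{(1+q)^{3/2}} .
$$
By (\ref{eq:coord}) we may take $\Gamma=I_d$. Let $\beta=be_1$ and $T=te_1e_1^\top$, so that
$q=b^2\chi_n^2$. By Lemma \ref{lem:wishart},
$$
\liminf_{t\to\infty}b^2E[\Delta_\pi]\ge
E\Big[\frac{\alpha b^2}{r^2+q}\Big\{\frac{(1-\eta)q}{r^2+q}-1\Big\}-\frac{Cb^2}{(1+q)^{3/2}}\Big].
$$
The integrand is dominated by a multiple of $1/\chi_n^2$. As $b\to\infty$, the right side tends to
$-\alpha\eta/(n-2)>0$.

Finally, if $n\le2d-3$, then $d_*>2$ and $\eta>0$ for small $\alpha$. If $n\ge2d-2$, then
$d_*\le2$ and $\eta<0$ for every $\alpha>0$.
\qed

\section{Prior distributions depending on a single future sample}
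\label{sec:single}
The restriction $n\le2d-3$ disappears if the prior may depend on the future design. We treat a
single future sample, $\tilde X=\tilde x\in\mathbb R^d\setminus\{0\}$. By
Proposition \ref{prop:converse}, no improvement is possible here conditionally on $X$.

\begin{theorem}
\label{thm:single}
Let $f_v$ be the function of Lemma \ref{lem:fv} with $\ell=4n^2$, and put
$$
\pi(\beta)=\exp\{\epsilon f_v(\Sigma^{-1/2}\beta)\},\qquad
v=\Sigma^{1/2}\tilde x/\|\Sigma^{1/2}\tilde x\| .
$$
There are $\epsilon>0$ and $r\ge1$, depending only on $n$ and $d$, such that for all $\Gamma$,
$\beta$ and $\tilde x$,
$$
E[\Delta_\pi(\beta,\tilde x\tilde x^\top)]\le-\frac\epsilon4\,E\Big[\frac{\tr(SD)}{r^2+q}\Big]<0 .
$$
\end{theorem}

\Proof
In the coordinates $\theta=\Sigma^{-1/2}\beta$, we have $S=I_d$ and $D=Gvv^\top$. Put
$Z=(v^\top\theta)^2/q=G_\beta/G$, with $Z=0$ if $\beta=0$. For $\epsilon\le1$,
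Lemmas \ref{lem:expansion} and \ref{lem:fv} give
\begin{equation}
\Delta_\pi\le\frac G{r^2+q}\Big\{-\epsilon(1-b_\ell Z^\ell)+C\epsilon^2+\frac Cr\Big\},
\label{eq:single}
\end{equation}
where $C$ depends only on $n$ and $d$. We claim that
$b_\ell E[GZ^\ell|q]\le\frac12E[G|q]$.

If $\tilde x^\top\beta=0$, then $Z=0$. Otherwise, (\ref{eq:G}) with $T_0=0$ gives $Z=1/(1+h)$ and
$G=s(1+h)/(1+sh)$. Given $q$, the number $s$ is fixed, $Z$ decreases in $h$, and $G$ increases in $h$.
Hence $E[GZ^\ell|q]\le E[G|q]\,E[Z^\ell|q]$. Moreover $h=\zeta^\top V^{-1}\zeta$ is distributed as
$\|\zeta\|^2/\chi^2_{n-d+1}$ with independent numerator and denominator, and $\|\zeta\|^2$ is a
noncentral $\chi^2_{d-1}$ variable. Thus $Z$ is stochastically at most a beta variable with parameters
$(n-d+1)/2$ and $(d-1)/2$. Since $d\ge3$,
$$
E[Z^\ell|q]\le\prod_{j=0}^{\ell-1}\frac{n-d+1+2j}{n+2j}\le\frac{n-2}{n-2+2\ell}\le\frac n{2\ell}.
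$$
The claim follows, because $b_\ell n/(2\ell)\le n/\sqrt\ell=1/2$. Now choose $\epsilon$ and $r$
with $C\epsilon^2+C/r\le\epsilon/4$, and take expectations in (\ref{eq:single}).
\qed

It follows that $p_{\rm I}$ is inadmissible for every nonzero future design, even with $\Gamma$ unknown.
Indeed, factor $p_{\rm I}$ into the density of one future sample with $\tilde x\ne0$ and the
conditional density of the others, and replace the first factor by that of Theorem \ref{thm:single}.

\section{Application to the least squares estimator}
\label{sec:ls}
Our bounds remain informative as the future design shrinks to zero. They therefore apply to the
posterior mean, which also gives the mean of the predictive distribution. Let
$\mathcal M_\pi(\beta)=E[(\hat\beta_\pi-\beta)(\hat\beta_\pi-\beta)^\top]$. For the least squares
estimator $\hat\beta$, this matrix is $E[\Sigma]$.

\begin{corollary}
\label{cor:ls}
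(i) In Theorem \ref{thm:main}, if $E[\tr\Sigma]<\infty$, then
$$
\mathcal M_\pi(\beta)\preceq E[\Sigma]-\frac{2c}{1+\|\beta\|^2}I_d .
$$

(ii) In Theorem \ref{thm:threshold} (i), if $n\ge d+2$, then
$\mathcal M_\pi(\beta)\preceq E[\Sigma]-\alpha\eta E[\Sigma/(r^2+q)]$.

(iii) Let the design be Normal with unknown $\Gamma$, and let $d\ge3$ and $n\ge d+2$. For every
$u\ne0$, the estimator $u^\top\hat\beta$ of $u^\top\beta$ is inadmissible under squared error loss.
The posterior mean for the prior of Theorem \ref{thm:single} with $\tilde x=u$ has strictly smaller
risk at every $(\beta,\Gamma)$.
\end{corollary}

\Proof
Take $T=tuu^\top$ with $\|u\|=1$, and let $t\downarrow0$. In each case the prior does not depend on
$t$. Since $D=t\Sigma uu^\top\Sigma/(1+tu^\top\Sigma u)$, formula (\ref{eq:identity}) gives
$2\Delta_\pi/t\to u^\top\Sigma Q_\pi(\beta,\Sigma)\Sigma u$. Also
$|\Delta_\pi|\le C\tr(SD)\le Ctu^\top\Sigma u$. This follows from (\ref{eq:dominated}) in case (i), and
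from Lemma \ref{lem:expansion} in coordinates with $S=I_d$ in the other cases. The bound is integrable,
since $E[\Sigma]=\Gamma^{-1}/(n-d-1)$ for Normal designs. By dominated convergence and (\ref{eq:mse}),
$$
2E[\Delta_\pi]/t\to u^\top\{\mathcal M_\pi(\beta)-E[\Sigma]\}u .
$$
The three theorems now give the three statements, because $\tr(SD)/t$ increases to $u^\top\Sigma u$.
\qed

\section{Conclusions and discussions}
With three coefficients and one continuous random explanatory variable, there is a single posterior
distribution that predicts better than the uniform-prior posterior at every future design. Neither the
future explanatory variables nor their distribution need be known. By Theorem \ref{thm:main} (ii),
very little need be known about the distribution of the training design either.

As in the paradox of \cite{brown1990}, the improvement concerns the unconditional risk. It cannot hold
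for each $X$ separately, and our results do not cover a future design that is chosen after seeing $X$.

Theorem \ref{thm:main} is an existence result. Its weights come from the Hahn-Banach theorem and may
have both signs, so the prior need not shrink towards the origin for every $X$, and the constant $c$ may
be extremely small. The priors of Theorem \ref{thm:threshold} are explicit. With $\alpha=d_*-2$ and
$r^2=84d/\eta$, the relative gain in Corollary \ref{cor:ls} (ii) at $\beta=0$ stays bounded away from zero
as $d\to\infty$ with $n-d$ fixed. We have not tried to optimize the constants.

One case remains open. For Normal designs with $n\ge2d-2$ and no restriction at all on $\Gamma$, we do
not know whether some prior outside the family (\ref{eq:power}) improves on the uniform prior for every
future design at once.

\appendix
\section{Expansion of the risk difference}
\ProofOf{Lemma \ref{lem:expansion}}
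Constants depend only on $d$, $A$ and $M$. Put $g_i=\nabla^i\pi/\pi$, that is, $g_1=\nabla f$ and
$g_2=\nabla^2f+\nabla f\nabla f^\top$. By (\ref{eq:symbol}), $\|g_i\|\le C\rho^{-i}$ and
$\|\nabla g_i\|\le C\rho^{-i-1}$. The function $\rho$ is 1-Lipschitz and at least one, so
$\rho(\beta)\le(1+\|h\|)\rho(\beta+h)$. Therefore
\begin{equation}
\|g_i(\beta+h)-g_i(\beta)\|\le C(1+\|h\|)^4\rho(\beta)^{-i-1}\qquad(i=1,2).
\label{eq:app}
\end{equation}
Let $0\prec V\preceq MI_d$ and $\xi\sim N_d(0,V)$. Then
$$
\frac{\nabla^im_\pi}{m_\pi}(x;V)=\frac{E[g_i(x+\xi)\,\pi(x+\xi)/\pi(x)]}{E[\pi(x+\xi)/\pi(x)]},
\qquad e^{-A\|\xi\|}\le\frac{\pi(x+\xi)}{\pi(x)}\le e^{A\|\xi\|}.
$$
The denominator is bounded below by a positive constant, and $E[(1+\|\xi\|)^4e^{A\|\xi\|}]\le C$.
Hence (\ref{eq:app}) gives
$$
\Big\|\frac{\nabla^im_\pi}{m_\pi}(x;V)-g_i(\beta)\Big\|\le C(1+\|x-\beta\|)^4\rho(\beta)^{-i-1}.
$$
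Integrating over $x\sim N_d(\beta,V)$ and using $\rho\ge1$, we obtain
$$
\|Q_\pi(\beta,V)-2g_2(\beta)+g_1(\beta)g_1(\beta)^\top\|\le C\rho(\beta)^{-3}.
$$
Now $2g_2-g_1g_1^\top=2\nabla^2f+\nabla f\nabla f^\top$ and $0\prec W+tD\preceq\Sigma$ for
$0\le t\le1$. Since $D\succeq0$, the lemma follows from (\ref{eq:identity}).
\qed

\end{document}
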